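# OPTIMAL UNIFORM LIMIT RESULTS IN THE ADDITIVE REGRESSION MODEL WITHOUT A JOINT DENSITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We find the exact asymptotic minimax uniform error for the components of an additive regression function, and for the function itself, under every design with regular marginals and no concurvity. The design is unknown and may be singular. As a consequence, the law of the logarithm known for marginal integration extends to such designs, with a smaller constant. We characterize the designs for which the univariate constant is attainable outside a set of vanishing length. We also find the best constant for marginal integrals of a non-additive function.

## 1 Introduction

Let $(\mathbf X_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, with $d\ge2$, and put $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$. Stone (1985) showed that the univariate $L_2$ rate can be recovered in the additive model
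$$m(\mathbf x)=\mu+\sum_{l=1}^d\eta_l(x_l).$$
The components can be estimated by splines, by backfitting (Buja, Hastie and Tibshirani, 1989) or by marginal integration (Newey, 1994; Linton and Nielsen, 1995). For the last method, with bandwidth $h_n$, Debbarh (2007) proved that
$$\sqrt{\frac{nh_n}{2|\log h_n|}}\ \sup_{t\in I_l}\pm\{\hat\eta_l(t)-\eta_l(t)\}\tag{1}$$
converges in probability to an explicit constant. When $m$ has $k$ derivatives, his theorem requires a joint density that is bounded away from zero and has more than $kd$ derivatives. Its bandwidth conditions exclude the optimal rate $(\log n/n)^{k/(2k+1)}$. Debbarh and Viallon (2008) obtained an almost sure version for censored data under the same design conditions. Kim and Choi (2026) proved a Gumbel limit for smooth backfitting, assuming a positive $C^1$ joint density.

For one covariate, the best constant at the optimal uniform rate is due to Korostelev (1993) and Donoho (1994a); see Bertin (2004) and Gaïffas (2007) for random designs. Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021) transfer univariate optimality to additive models through the oracle property: a component can be estimated as well as if the others were known. As far as we know, all results of this type require at least that pairs of covariates have densities. For $L_2$ theory under angle conditions, see Wahl (2014).

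We assume no joint or bivariate density. Theorem 1 gives the best possible uniform error, constant included, and an estimator that attains it without knowing the design. Theorem 2 deduces the limit of (1). The optimal constant can exceed the oracle one, even when there is a joint density bounded below, and Theorem 3 describes when the oracle property holds. Theorem 4 drops additivity and shows that the usual variance of marginal integration does not give the best constant there either.

Our weights come from the optimal recovery method of Donoho (1994b), applied conditionally on the design as in Armstrong and Kolesár (2018). The lower bound uses Korostelev's random signs. The main new step is Lemma 4, a localization of least favorable additive functions under arbitrary dependence, in the spirit of concentration-compactness (Lions, 1984).

## 2 Main results

Let $J=[0,1]^d$, and let $I=\prod I_l$ be a product of compact subintervals of $[0,1]$ of positive length. Let $P$ be the restriction to $J$ of the law of $\mathbf X$. Observations outside $J$ are ignored. Put $U=Y-m(\mathbf X)$ and $v(\mathbf x)=E(U^2\mid\mathbf X=\mathbf x)$. We use the following assumptions, where $B$ is some finite constant.

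(M.1) $E(e^{|U|/B}\mid\mathbf X)\le B$ on $\{\mathbf X\in J\}$, and $v$ is continuous and positive on $J$.

(F.1) The $d$ marginals of $P$ have densities on $[0,1]$ that are bounded and bounded away from zero.

(F.2) Every continuous additive $g$ on $J$ has a decomposition $g=\sum g_l(x_l)$ with $\sum_l\int_0^1g_l^2\le B\int g^2dP$.

(F.3) The marginals of the measure $v^{-1}P$ have continuous densities, denoted by $1/V_l$.

(Q.1) The integration densities $q_1,\dots,q_d$ are bounded and supported in $[0,1]$.

Assumption (F.2) excludes concurvity. It holds whenever $P$ dominates a positive multiple of Lebesgue measure, whatever the remainder is. It also holds for pairwise independent uniform covariates, which may lie on a surface.

Set $q=\prod q_l$, $q_{-l}=\prod_{j\ne l}q_j$ and
$$\mu[g]=\int gq,\qquad \eta_l[g](x_l)=\int g(\mathbf x)q_{-l}(\mathbf x_{-l})\,d\mathbf x_{-l}-\mu[g].$$
The targets are $\mu=\mu[m]$ and $\eta_l=\eta_l[m]$.

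Fix a real $k>1/2$ and put $p=\lceil k\rceil-1$. Let $[u]_k$ be the Hölder constant of order $k-p$ of $u^{(p)}$. For $L,M>0$, define
$$\mathcal F=\Big\{\sum_lg_l(x_l):\ [g_l]_k\le L,\ |g_l|\le M\Big\},\qquad\delta_n=\Big(\frac{\log n}n\Big)^{1/(2k+1)}.$$
In statements that are uniform in $m$, the law of $(\mathbf X,U)$ is fixed.

Write $\langle g,g'\rangle=\int gg'v^{-1}dP$, with norm $\|\cdot\|$. Let $T_l$ be the grid that divides $I_l$ into $\lceil n^{1/(2k+1)}\rceil$ equal parts, and set
$$D_l(t,r)=\inf\{\|g\|^2:\ g\in\mathcal F,\ \eta_l[g](t)\ge r\},\tag{2}$$
$$r_{l,n}=\inf\Big\{r>0:\ \sum_{t\in T_l}e^{-nD_l(t,r)/2}\le1\Big\}.\tag{3}$$

We now define the estimator. Set aside the first $n_0=\lfloor\sqrt n\rfloor$ observations. Take the smallest closed ball around $\mathbf x$ containing at least $n_0^{3/4}$ of them, and let $\hat v(\mathbf x)$ be the empirical variance of their responses in that ball. With sums over the remaining observations, put
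$$\langle g,g'\rangle_n=\frac1n\sum_i\frac{g(\mathbf X_i)g'(\mathbf X_i)}{\hat v(\mathbf X_i)}.$$
Define $\hat D_l$ and $\hat r_l$ by (2) and (3), with $\|\cdot\|_n$ in place of $\|\cdot\|$.

Given $t$ and $r$, let $g^*$ attain $\hat D_l(t,r)$, and let $\lambda\ge0$ be the least number such that
$$\sup_{g\in\mathcal F}\big|\lambda\langle g^*,g\rangle_n-\eta_l[g](t)\big|\le r-\lambda\hat D_l(t,r).\tag{4}$$
Its existence is shown in Section 4.1.1. Set
$$\tilde\eta_l(t;r)=\frac\lambda n\sum_i\frac{g^*(\mathbf X_i)}{\hat v(\mathbf X_i)}\,Y_i.$$
By (4), these weights approximately reproduce marginal integrals, without dividing by a density.

For $t\in T_l$, put $\tilde\eta_l(t)=\tilde\eta_l(t;\hat r_l)$. For other $t\in I_l$, let $t'$ be the nearest grid point and $\Delta$ the least multiple of the grid step exceeding $\delta_n$. Define $\tilde\eta_l(t)$ by Lagrange interpolation at $t',t'\pm\Delta,\dots,t'\pm p\Delta$, the sign pointing to the middle of $I_l$.

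Construct $\tilde\mu$ like $\tilde\eta_l(t;r)$, from the functional $\mu[g]$ and $r=n^{-1/2}\log n$. Finally, put $\tilde m=\tilde\mu+\sum_l\tilde\eta_l$. An estimator is set to zero when it is undefined.

**Theorem 1.** *Assume (F.1), (F.2), (M.1) and (Q.1). Then $r_{l,n}\asymp\delta_n^k$, and the following hold.*

*(a) Uniformly in $m\in\mathcal F$, we have $\hat r_l/r_{l,n}\xrightarrow{P}1$ and*
$$\sup_{I_l}|\tilde\eta_l-\eta_l|\le(1+o_P(1))\,r_{l,n},\qquad\sup_I|\tilde m-m|\le(1+o_P(1))\sum_{l=1}^dr_{l,n}.$$

*(b) Let $U$ be Gaussian given $\mathbf X$. For all $\epsilon>0$ and all estimators $\check\eta$, $\check m$, even if they use $P$ and $v$,*
$$\sup_{m\in\mathcal F}\mathbb P\Big\{\sup_{I_l}|\check\eta-\eta_l|\ge(1-\epsilon)r_{l,n}\Big\}\to1,$$
$$\sup_{m\in\mathcal F}\mathbb P\Big\{\sup_I|\check m-m|\ge(1-\epsilon)\sum_lr_{l,n}\Big\}\to1.$$

To obtain a limit of the form (1), take a kernel and a bandwidth satisfying

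(K.1) $K$ is Lipschitz, compactly supported, and $\int K=1$.

(H.1) $nh_n/\log n\to\infty$ and $nh_n^{2k+1}/|\log h_n|\to0$.

Compute $\tilde\eta_l$ and $\tilde m$ on the whole of $J$, with $L=M=1$. Following the two-step idea of Linton (1997), put $K_i(t)=K((t-X_{i,l})/h_n)/\hat v(\mathbf X_i)$ and
$$\hat\eta_l(t)=\tilde\eta_l(t)+\frac{\sum_iK_i(t)\{Y_i-\tilde m(\mathbf X_i)\}}{\sum_iK_i(t)},\qquad\hat m=\tilde\mu+\sum_l\hat\eta_l.$$

**Theorem 2.** *Assume (F.1)–(F.3), (M.1), (Q.1), (K.1), (H.1) and $I\subset(0,1)^d$. Let $m$ be additive with all $[\eta_l]_k$ finite. Put $\sigma_l^2=\max_{I_l}V_l\int K^2$. Then*
$$\sqrt{\frac{nh_n}{2|\log h_n|}}\sup_{I_l}\pm(\hat\eta_l-\eta_l)\xrightarrow{P}\sigma_l,\qquad\sqrt{\frac{nh_n}{2|\log h_n|}}\sup_I\pm(\hat m-m)\xrightarrow{P}\sum_{l=1}^d\sigma_l.$$

**Remark 1.** Given (M.1), the designs and bandwidths of Debbarh (2007) satisfy these hypotheses. We add the regularity of $v$ and $K$, and we use a different estimator. If a joint density $f$ exists, the Cauchy–Schwarz inequality gives
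$$V_l=\Big(\int\frac fv\,d\mathbf x_{-l}\Big)^{-1}\le\int\frac{q_{-l}^2\,v}f\,d\mathbf x_{-l}\le\int\frac{q_{-l}^2\,(v+m^2)}f\,d\mathbf x_{-l}.$$
The last expression is the variance in his theorem; the square on $q_{-l}$ appears in his proof but is omitted from his statement. The pointwise variance $V_l$ goes back to Fan, Härdle and Mammen (1998).

We next compare $r_{l,n}$ with the Korostelev–Donoho constant. Set
$$c_k=\inf\Big\{\int_{\mathbb R}u^2:\ u(0)=1,\ [u]_k\le1\Big\},\qquad\mathcal C(V)=\Big(\frac{2L^{1/k}V}{(2k+1)c_k}\Big)^{k/(2k+1)}.$$
For example, $\mathcal C(V)=(LV)^{1/3}$ when $k=1$. The oracle constant at $t$ is $\mathcal C(V_l(t))$. Local dependence is measured by
$$\omega_l(t,s)=\frac1s\max_{j\ne l}\sup_yP\{|x_l-t|\le s,\ |x_j-y|\le s\}.$$

**Theorem 3.** *Assume (F.1)–(F.3), (M.1), (Q.1) and $I_l\subset(0,1)$.*

*(a) If $\sup_{t\in I_l}\omega_l(t,s)\to0$ as $s\to0$, then $r_{l,n}\sim\mathcal C(\max_{I_l}V_l)\,\delta_n^k$.*

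*(b) Let $U$ be Gaussian given $\mathbf X$. Then $\int_{I_l}\omega_l(t,s)\,dt\to0$ as $s\to0$ if and only if there are estimators $\check\eta$ and non-random sets $E_n$, of Lebesgue measure tending to zero, such that uniformly in $m\in\mathcal F$,*
$$\sup_{t\in I_l\setminus E_n}\frac{|\check\eta(t)-\eta_l(t)|}{\mathcal C(V_l(t))\,\delta_n^k}\le1+o_P(1).$$

The functional $\eta_1[m]$ is also defined when $m$ is not additive. Let $\mathcal F^*$ consist of the functions on $J$, bounded by $M$, whose partial derivatives of order $p$ are $(k-p)$-Hölder with constant $L$. If $P$ has density $f$, put $\theta=k/(k+1)$ and
$$V^*(t)=\Big(\int_{\{q_{-1}>0\}}\Big[\frac{q_{-1}(\mathbf z)\,v(t,\mathbf z)}{f(t,\mathbf z)}\Big]^\theta q_{-1}(\mathbf z)\,d\mathbf z\Big)^{1/\theta}\in(0,\infty].$$

**Theorem 4.** *Assume (M.1) and (Q.1), with $q_1$ supported in $I_1\subset(0,1)$. Let $f$ be continuous on $(0,1)^d$; it may vanish.*

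*(a) Let $k>d/2$. Suppose that, for some open interval $I'$ with $I_1\subset I'\subset(0,1)$,*
$$\int\sup_{s\in I'}f(s,\mathbf z)^{-\theta}\,q_{-1}(\mathbf z)^{1+\theta}\,d\mathbf z<\infty.\tag{5}$$
*Then $\tilde\eta_1$, computed with $\mathcal F^*$ in place of $\mathcal F$, satisfies, uniformly in $m\in\mathcal F^*$,*
$$\sup_{I_1}|\tilde\eta_1-\eta_1|\le(1+o_P(1))\,\mathcal C\big(\sup_{I_1}V^*\big)\,\delta_n^k.$$

*(b) Let $U$ be Gaussian given $\mathbf X$. For every $A<\mathcal C(\sup_{I_1}V^*)\le\infty$ and all estimators $\check\eta$,*
$$\sup_{m\in\mathcal F^*}\mathbb P\Big\{\sup_{I_1}|\check\eta-\eta_1|\ge A\delta_n^k\Big\}\to1.$$

**Remark 2.** The usual variance $\int q_{-1}^2v/f$ is the arithmetic mean of $q_{-1}v/f$ under $q_{-1}$, whereas $V^*$ is its power mean of order $\theta<1$. A finite $V^*$ is therefore strictly smaller unless this ratio is constant. It can also be finite when the usual variance is infinite.

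## 3 Application

### 3.1 Confidence bands

By Theorem 1, for each $0<\epsilon<1$,
$$\inf_{m\in\mathcal F}\mathbb P\big\{|\tilde\eta_l(t)-\eta_l(t)|\le(1+\epsilon)\hat r_l\ \text{ for all }t\in I_l\big\}\to1.$$
With Gaussian errors, any band of half-width at most $(1-\epsilon)r_{l,n}$, whatever its center, has smallest coverage over $\mathcal F$ tending to zero. The same statements hold for $m$ on $I$, with the sums of the radii.

These are asymptotic 100% bands of the type introduced by Deheuvels and Mason (2004). They account for the bias and have asymptotically the smallest maximal width. Unlike Theorem 2, they require $L$ and $M$ to be specified.

### 3.2 Two examples

Take $d=2$, $v=1$ and uniform marginals.

**Example 1.** Fix $\pi,\beta\in(0,1)$, and cut $[0,1]$ into blocks at the points $(1\pm i^{1-1/\beta})/2$, $i\ge1$. Given $X_1$, let $X_2$ be uniform on the block of $X_1$ with probability $\pi$, and uniform on $[0,1]$ otherwise. This design has a density bounded below by $1-\pi$. If $1/2$ is interior to $I_1\subset(0,1)$, then
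$$r_{1,n}\sim\mathcal C\Big(\max\Big\{1,\frac\beta{1-\pi^2}\Big\}\Big)\delta_n^k,\tag{6}$$
as shown in Section 4.4. Thus the oracle constant is lost exactly when $\beta+\pi^2>1$.

**Example 2.** Let $P$ be the Gaussian copula with correlation $\varrho$, and take $q_2=1$, $k>1$ and Gaussian errors. In normal scores $(x,y)$, the density is proportional to
$$\exp\Big\{-\frac{\varrho^2(x^2+y^2)-2\varrho xy}{2(1-\varrho^2)}\Big\}.$$
The usual variance is therefore finite only for $\varrho^2<1/2$. By Theorem 4, the rate $\delta_n^k$ is attainable over $\mathcal F^*$ if and only if $\varrho^2<(k+1)/(2k+1)$. Over $\mathcal F$ it is attainable for all $|\varrho|<1$, since the maximal correlation is $|\varrho|$ and so (F.2) holds.

## 4 Proofs

Write $\delta=\delta_n$, so that $n\delta^{2k+1}=\log n$. Positive constants $c,C$ may change from line to line, and do not depend on $n$ or $t$. Let $S$ be the support of $P$.

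**Lemma 1.** *Let $[u]_k\le L$ on a compact interval $Q$, and put $a=\sup_Q|u|$.*

*(a) We have $\int_Qu^2\ge ca^2\min(|Q|,a^{1/k})$, and $|u^{(i)}|\le C|Q|^{-i}(a+|Q|^k)$ for $i\le p$.*

*(b) Let $|Q|\ge\delta$, $a\le C\delta^k$ and $0<\tau\le1$. If $0\le\chi\le1$ and $|\chi^{(i)}|\le C(\tau/\delta)^i$ for $i\le p+1$, then $[\chi u]_k\le L+C\tau^{k-p}$.*

*(c) If $Q=[-\rho,\rho]$ is fixed and $u(0)\to0$, then*
$$\int_Qu^2\ge(1-o(1))\,c_kL^{-1/k}|u(0)|^{2+1/k}.$$
*Moreover, $c_k$ is attained by a bounded function $\psi$, and can be approached within $C_c^\infty$.*

*Proof.* Taylor's formula and the equivalence of norms on polynomials give, for every subinterval $Q'$ and $i\le p$,
$$|Q'|^i\sup_{Q'}|u^{(i)}|\le C\Big(|Q'|^{-1}\int_{Q'}u^2\Big)^{1/2}+C|Q'|^k.$$
For (a), take first $Q'$ of length $\min(|Q|,ca^{1/k})$ containing a maximizer of $|u|$, and then $Q'=Q$.

For (b), rescale to $\delta=1$, so that $u,\dots,u^{(p)}$ are bounded. In Leibniz's formula, $\chi u^{(p)}$ has Hölder constant at most $L+C\tau^{k-p}$, and each other term at most $C\tau$.

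For (c), rescale to $u(0)=L=1$; the length of the interval then tends to infinity. We may assume $\int u^2\le c_k+1$, so $u$ is bounded by (a). By (b), a slowly varying cutoff turns $u$ into a compactly supported function with seminorm at most $1+o(1)$. A dilation gives the inequality. The minimizer exists by (a), the Arzelà–Ascoli theorem and Fatou's lemma. Cutting it off, mollifying and rescaling gives the last assertion. $\square$

If $\eta_l[g](t)\ge r$, then $\sup|g_l|\ge r/2$. Hence (F.2) and Lemma 1(a) give the lower bound in
$$cr^{2+1/k}\le D_l(t,r)\le Cr^{2+1/k}\qquad(r\text{ small}).\tag{7}$$
A bump in $x_l$ of height $2r$ and width $Cr^{1/k}$ gives the upper bound.

Since $\mathcal F$ is convex and contains $0$, the function $D_l(t,\cdot)$ is convex and $D_l(t,r)/r^2$ is nondecreasing. With (7), this yields
$$(1+x)^2D_l(t,r)\le D_l(t,(1+x)r)\le(1+Cx)D_l(t,r),\qquad0\le x\le1.\tag{8}$$
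It follows that $r_{l,n}\asymp\delta^k$, and that the sum in (3) equals one at $r_{l,n}$.

**Lemma 2.** *Assume (M.1), fix $\Lambda\ge1$, and let $m\in\Lambda\mathcal F$. There are $\epsilon_n\to0$ and events $\Omega_n$, of probability tending to one uniformly in $m$, on which*
$$\sup_S|\hat v/v-1|\le\epsilon_n,\qquad\big|\|g\|_n^2-\|g\|^2\big|\le\epsilon_n(\|g\|^2+\delta^{2k+1})\quad\text{for all }g\in\mathcal F.$$
*Also, $\sup_S|g|\to0$ as $\|g\|\to0$ within $\mathcal F$. The same holds for $\mathcal F^*$ if $k>d/2$.*

*Proof.* Balls of a fixed radius centered in $S$ have mass bounded below. So the radii used in $\hat v$ tend to zero, uniformly on $S$. Balls form a Vapnik–Chervonenkis class, so the sums of $U_i$ and of $U_i^2-v(\mathbf X_i)$ over the indices $i\le n_0$ in a ball are uniformly $O_P(n_0^{1/2})$. Each ball used has at least $n_0^{3/4}$ points. Continuity of $v$ and equicontinuity of $\Lambda\mathcal F$ give the first claim.

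For the second, we use the regularized covariance argument of kernel ridge regression (Caponnetto and De Vito, 2007). Let $\mathcal H=H^s(0,1)^d$ with $1/2<s<k$, a tuple representing the sum of its entries. For $\mathcal F^*$, take $\mathcal H=H^s(J)$ with $d/2<s<k$. The class is represented by a bounded subset of $\mathcal H$. By Fact 1, for every $\tau>0$,
$$\sup_Sg^2\le\tau\|g\|_{\mathcal H}^2+C_\tau\|g\|^2.$$
This proves the assertion about $\sup_S|g|$.

Now give $\mathcal H$ the squared norm $\|g\|^2+\delta^{2k+1}\|g\|_{\mathcal H}^2$. Let $\Phi(\mathbf x)$ represent $g\mapsto g(\mathbf x)/\sqrt{v(\mathbf x)}$ for $\mathbf x\in S$, and be zero elsewhere. The last display gives $\sup|\Phi|^2=o(n/\log n)$. The operator $E\,\Phi(\mathbf X)\otimes\Phi(\mathbf X)$ has norm at most one. Fact 2 proves the second claim with $v$ in place of $\hat v$, and the first claim allows the replacement. $\square$

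Let $\mathbb P'$ denote probability conditional on all covariates and on the first $n_0$ observations.

Call two random functions $m,m'$ *twins* if the data are generated from $m$, and $m,m'$ are independent and identically distributed given some $\sigma$-field containing the data. For any estimator and any criterion of success, Jensen's inequality gives
$$\mathbb P(\text{success for }m)^2\le\mathbb P(\text{success for both }m\text{ and }m').\tag{9}$$

**Lemma 3.** *Assume the hypotheses of Theorem 1, fix $\epsilon>0$, and consider radii in $[c\delta^k,C\delta^k]$.*

*(a) If $m\in\Lambda\mathcal F$, then for large $n$, on $\Omega_n$, for all $t$ and $r$,*
$$\mathbb P'\{|\tilde\eta_l(t;r)-\eta_l(t)|>(\Lambda+\epsilon)r\}\le2\exp\{-(1+\epsilon)n\hat D_l(t,r)/2\}.$$

*(b) Let the errors be Gaussian. For each $l$ in a set of axes, let $T'_l\subset[0,1]$ be a $cn^{-1/(2k+1)}$-separated set, with radii $r_l(t)$ such that*
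$$\sum_{t\in T_l'}e^{-nD_l(t,r_l(t))/2}\ge1.$$
*There are twins in $\mathcal F$ for which, with probability tending to one, each $T_l'$ contains a point $t_l$ with*
$$\eta_l[m-m'](t_l)\ge2(1-\epsilon)r_l(t_l).$$
*If all axes are used, then also $(m-m')(t_1,\dots,t_d)\ge2(1-\epsilon)\sum_lr_l(t_l)$.*

### 4.1 Proof of Lemma 3

#### 4.1.1 Upper bound part

On $\Omega_n$, (7) and Lemma 2 give, uniformly in $t$ and $r$,
$$\hat D:=\hat D_l(t,r)=(1+o(1))D_l(t,r)\asymp\frac{\log n}n,\qquad\sup_S|g^*|=o(1).\tag{10}$$

Since $g^*$ has least norm in a convex set, $\langle g^*,g\rangle_n\ge\hat D$ whenever $g\in\mathcal F$ and $\eta_l[g](t)\ge r$. The convex planar set
$$\{(\langle g^*,g\rangle_n,\ \eta_l[g](t)):\ g\in\mathcal F\}$$
therefore misses the quadrant $\{x<\hat D,\ y>r\}$. By separation, its points satisfy $a(y-r)\le b(x-\hat D)$ for some $a,b\ge0$, not both zero. Taking $g=0$ gives $b\hat D\le ar$, so $a>0$. As $\mathcal F$ is symmetric, (4) holds with $\lambda=b/a$.

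Inequality (4) implies $\lambda\hat D\le r$ and
$$|\tilde\eta_l(t;r)-\eta_l(t)|\le\Lambda(r-\lambda\hat D)+\lambda|W|/n,\qquad W=\sum_i\frac{g^*(\mathbf X_i)U_i}{\hat v(\mathbf X_i)}.$$
This is at most $(\Lambda+\epsilon)r$ when $|W|\le(1+\epsilon)n\hat D$. By (10) and Fact 3, $\log E'e^{\pm W}=(1+o(1))n\hat D/2$. Markov's inequality proves (a).

#### 4.1.2 Lower bound part

A minimizer in (2) may involve every covariate and need not be localized. To add many of them within $\mathcal F$, we first reduce their supports.

Cut each axis into $\lceil1/\delta\rceil$ equal cells, and identify a cell with the corresponding slab of $J$. For $0<\kappa\le1$, call two cells $Q,Q'$ *$\kappa$-linked* in either of the following cases:

- they lie on the same axis, at distance at most $\delta/\kappa$;
- they lie on different axes, and $P(Q\cap Q')\ge\kappa\delta$.

By (F.1), each cell is linked to at most $C_0/\kappa$ cells.

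**Lemma 4.** *Let $r\asymp\delta^k$ and $\epsilon>0$. There are $\kappa$ and $N$ such that, for large $n$ and all $l,t$, some additive $\gamma=\sum\gamma_j(x_j)$ satisfies*
$$\gamma_l(t)\ge(1-\epsilon)r,\quad[\gamma_j]_k\le(1+\epsilon)L,\quad|\gamma_j|\le C\delta^k,\quad\|\gamma\|^2\le(1+\epsilon)D_l(t,r).$$
*Its components vanish outside the cells reached from the cell of $t$ by at most $N$ successive $\kappa$-links.*

*Proof.* Let $g$ attain (2), and decompose it as in (F.2). Then
$$\sum_j\int g_j^2\le C\delta^{2k+1},\qquad g_l(t)\ge r-C\delta^{k+1/2}.$$
For a cell $Q$ on axis $j$, put $a_Q=\delta^{-k}\sup_Q|g_j|$. Lemma 1(a) gives $\sum_Q\min(a_Q^2,a_Q^{2+1/k})\le C$. Since $2+1/k<4$,
$$\max_Qa_Q\le C,\qquad\sum_Qa_Q^4\le C.$$

Fix a small $\tau>0$; the constants $C$ below do not depend on it. Set
$$N_0=1,\qquad\kappa_i=(\tau/N_i)^4,\qquad N_{i+1}=C_0N_i/\kappa_i.$$
Let $\mathcal N_0$ consist of the cell of $t$, and let $\mathcal N_{i+1}$ consist of the cells $\kappa_i$-linked to a cell of $\mathcal N_i$. These sets increase, and $|\mathcal N_i|\le N_i$. For some even $i\le2\tau^{-2}$, the integrals of the $g_j^2$ over the cells of $\mathcal N_{i+2}\setminus\mathcal N_i$ total at most $C\tau^2\delta^{2k+1}$.

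On each axis, $\mathcal N_{i+1}$ contains the $\delta/\tau$-neighborhood of $\mathcal N_i$. So there are cutoffs $\chi_j$ as in Lemma 1(b), equal to one on $\mathcal N_i$ and to zero outside $\mathcal N_{i+1}$. Put $\gamma_j=\chi_jg_j$. For small $\tau$, all the claims follow except the bound on $\|\gamma\|$.

Write $g-\gamma=u+w$, where the components of $u$ live on $\mathcal N_{i+2}\setminus\mathcal N_i$ and those of $w$ live outside $\mathcal N_{i+2}$. By (F.1) and the Cauchy–Schwarz inequality, $|\langle\gamma,u\rangle|\le C\tau\delta^{2k+1}$. For $Q\in\mathcal N_{i+1}$, Hölder's inequality gives
$$\sum_{Q'\notin\mathcal N_{i+2}}P(Q\cap Q')\,a_{Q'}\le(C\delta)^{3/4}\Big(\kappa_{i+1}\delta\sum_{Q'}a_{Q'}^4\Big)^{1/4}\le\frac{C\tau\delta}{N_{i+1}}.$$
Summing over $Q$ yields $|\langle\gamma,w\rangle|\le C\tau\delta^{2k+1}$. Hence
$$\|\gamma\|^2\le\|g\|^2-2\langle\gamma,g-\gamma\rangle\le D_l(t,r)+C\tau\delta^{2k+1}.$$
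By (7), a small $\tau$ finishes the proof. $\square$

**Lemma 5.** *Let the errors be Gaussian. Let $(\gamma_\alpha)$ be at most $n$ functions with $\sum_\alpha|\gamma_\alpha|\le C\delta^k$, and let the numbers $s_\alpha>0$ satisfy*
$$n\Big\langle|\gamma_\alpha|,\sum_{\alpha'}|\gamma_{\alpha'}|\Big\rangle+c\log n\le s_\alpha^2\le C\log n.$$
*There are twins $\sum\xi_\alpha\gamma_\alpha$ and $\sum\xi'_\alpha\gamma_\alpha$, with coefficients $\pm1$, having the following property. Any given index set on which $\sum e^{-s_\alpha^2/2}\ge\log n$ contains, with probability tending to one, an $\alpha$ with $\xi_\alpha=1$ and $\xi'_\alpha=-1$.*

*Proof.* Take independent uniform signs $\xi_\alpha$. Summing over the whole sample, put
$$\Gamma_{\alpha\alpha'}=\sum_i\gamma_\alpha(\mathbf X_i)\gamma_{\alpha'}(\mathbf X_i)/v(\mathbf X_i).$$
Apply Fact 4 to the variables $|\gamma_\alpha(\mathbf X_i)|\sum_{\alpha'}|\gamma_{\alpha'}(\mathbf X_i)|/v(\mathbf X_i)$, which lie in $[0,C\delta^{2k}]$. With probability tending to one, $\sum_{\alpha'}|\Gamma_{\alpha\alpha'}|\le s_\alpha^2$ for all $\alpha$. Then $\Gamma\preceq\Sigma:=\operatorname{diag}(s_\alpha^2)$. Condition on such a design.

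The sample has a sufficient statistic $W_0\sim N(\Gamma\xi,\Gamma)$. Reveal in addition $W_1\sim N((\Sigma-\Gamma)\xi,\Sigma-\Gamma)$, independent of the sample given $\xi$. The joint likelihood is proportional to $\exp\{\xi\cdot(W_0+W_1)\}$, and $W_0+W_1\sim N(\Sigma\xi,\Sigma)$.

Draw $\xi'$ from the resulting posterior. The pairs $(\xi_\alpha,\xi_\alpha')$ are independent. If $\varphi_\pm$ are the $N(\pm s_\alpha,1)$ densities, then
$$\mathbb P(\xi_\alpha=1,\ \xi'_\alpha=-1)=\frac12\int\frac{\varphi_+\varphi_-}{\varphi_++\varphi_-}\ge\frac14\int\min(\varphi_+,\varphi_-)\ge\frac{c\,e^{-s_\alpha^2/2}}{\sqrt{\log n}}.$$
The sum of these probabilities over the index set tends to infinity. $\square$

We now prove Lemma 3(b). For $\alpha=(l,t)$ with $t\in T_l'$, let $\gamma_\alpha$ be the function of Lemma 4 divided by $1+\epsilon$. Put
$$D_\alpha=D_l(t,r_l(t)),\qquad w_\alpha=e^{-nD_\alpha/2},\qquad\ell_n=(\log n)^{1/(2k+1)}.$$
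Then $\|\gamma_\alpha\|^2\le D_\alpha/(1+\epsilon)$ and $w_\alpha\le n^{-c}$. The components of $\gamma_\alpha$ have seminorm at most $L$, and $p$th derivative at most $C_1\delta^{k-p}$. Decrease $\kappa$, which only adds links, until $2C_1\le L\kappa^{p-k}$.

Say that two indices conflict if their cells are within $2N+1$ links. Each cell carries at most $C\ell_n$ indices, so each index has at most $C\ell_n$ conflicts. Likewise $\sum_\alpha|\gamma_\alpha|\le C\ell_n\delta^k$. Since $\int|\gamma_\alpha|\,dP\le C\delta^{k+1}$,
$$\sum_{\alpha'}\langle|\gamma_\alpha|,|\gamma_{\alpha'}|\rangle\le C\ell_n\delta^{2k+1}.\tag{11}$$

Select each index independently with probability $1/\log n$, and fix a small $\tau>0$. Discard a selected index if it conflicts with another selected index, or if the sum in (11) over the other selected indices exceeds $\tau\delta^{2k+1}$. A selected index is discarded with probability $O(\ell_n/\log n)=o(1)$.

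On each axis, Chebyshev's inequality shows that the selected indices carry a fraction $(1+o_P(1))/\log n$ of $\sum w_\alpha$. By Markov's inequality, the discarded ones carry a fraction $o_P(1/\log n)$. We can therefore fix an outcome in which

- the retained indices have $\sum w_\alpha\ge1/(2\log n)$ on each axis;
- there are $O(n^{1/(2k+1)}/\log n)=o(1/\delta)$ of them.

On every axis, the supports of the retained functions are more than $\delta/\kappa$ apart. All their signed sums belong to $\mathcal F$. Indeed, at two points closer than $\delta/\kappa$ only one summand contributes, and at larger distances the choice of $\kappa$ gives the Hölder bound.

For small $\tau$, Lemma 5 applies with $s_\alpha^2=nD_\alpha/(1+\epsilon/2)$, and $e^{-s_\alpha^2/2}\ge n^cw_\alpha$. So, with probability tending to one, each axis has an index $(l,t_l)$ with $\xi=1$ and $\xi'=-1$. At $t_l$, the $l$th component of $m-m'$ is at least $2(1-\epsilon)r_l(t_l)/(1+\epsilon)$. Its integral against $q_l$ is $o(\delta^k)$, because the supports have total length $o(1)$. Renaming $\epsilon$ completes the proof. $\square$

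### 4.2 Proof of Theorem 1

Let $m\in\Lambda\mathcal F$. On $\Omega_n$, (8) and (10) imply $\hat r_l/r_{l,n}\to1$. Since $\hat D_l(t,\cdot)$ is convex and finite near zero, it is continuous there, and
$$\sum_{t\in T_l}e^{-n\hat D_l(t,\hat r_l)/2}=1.$$
By Lemma 3(a), the error exceeds $(\Lambda+\epsilon)\hat r_l$ somewhere on the grid with conditional probability at most
$$2\max_{t\in T_l}e^{-\epsilon n\hat D_l(t,\hat r_l)/2}\le2n^{-c\epsilon}.$$

The grid step is $o(\delta)$. Hence the Lagrange weight at $t$ of the nearest node $t'$ is $1+o(1)$, and the other weights are $o(1)$. A Taylor expansion of $\eta_l$ at $t'$ gives
$$|\tilde\eta_l-\eta_l|(t)\le|\tilde\eta_l-\eta_l|(t')+o(1)\Big(\max_{T_l}|\tilde\eta_l-\eta_l|+\delta^k\Big).\tag{12}$$

For the functional $\mu[g]$, the analogue of (2) is of order $r^2$. The lower bound follows from (F.2) and the upper bound from constant functions. At $r=n^{-1/2}\log n$, the argument of Section 4.1.1 applies with $n\hat D\asymp\log^2n$. Altogether, uniformly in $m\in\Lambda\mathcal F$,
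$$\sup_{I_l}|\tilde\eta_l-\eta_l|\le(\Lambda+o_P(1))\,r_{l,n},\qquad|\tilde\mu-\mu|=o_P(\delta^k).\tag{13}$$
Taking $\Lambda=1$ proves (a).

For (b), apply Lemma 3(b) on all axes, with $T_l'=T_l$ and $r_l(t)=r_{l,n}$. With probability tending to one, the twins are at least twice the stated distance apart. No estimator can then succeed for both, and (9) concludes the proof. $\square$

### 4.3 Proof of Theorem 2

Write $h=h_n$. By (H.1), $|\log h|\asymp\log n$ and $\delta^k=o(\sqrt{\log n/(nh)})$. Since $m\in\Lambda\mathcal F$ for some $\Lambda$, (13) applies on the whole of $J$.

Let $H$ be Lipschitz and compactly supported. Fact 4 on a grid of step $n^{-3}$, together with (F.3) and Lemma 2, gives
$$\sup_{t\in I_l}\Big|\frac1{nh}\sum_i\frac{H((t-X_{i,l})/h)}{\hat v(\mathbf X_i)}-\frac{\int H}{V_l(t)}\Big|\xrightarrow{P}0.\tag{14}$$
Consequently, uniformly on $I_l$,
$$\hat\eta_l(t)-\eta_l(t)=\frac{V_l(t)+o_P(1)}{nh}\,W(t)+O_P(\delta^k),\qquad W(t)=\sum_iK_i(t)U_i.$$
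The conditional variance of $W(t)$ is $s^2(t)=nh\{\int K^2/V_l(t)+o_P(1)\}$. We finish by the discretization scheme of Einmahl and Mason (2000).

Take a grid of step $h/\log n$, which has $h^{-1-o(1)}$ points. By Fact 3, with probability tending to one,
$$|W(t)|\le(1+\epsilon)\,s(t)\sqrt{2|\log h|}$$
at all of them. An increment of $W$ over a distance at most $h/\log n$ has $O_P(nh)$ nonzero coefficients, each $O(1/\log n)$. By Fact 3, the increments to the points of a grid of step $n^{-3}$ are uniformly $o_P(\sqrt{nh\log n})$. The remaining increments are at most $Cn^{-2}\sum|U_i|$. This proves the upper bound.

For the lower bound, choose $c/h$ points with disjoint kernel windows at which $V_l\ge(1-\epsilon)\max_{I_l}V_l$. The corresponding values of $W$ are conditionally independent. For either sign, Fact 3 gives
$$\mathbb P'\big\{\pm W(t)>(1-\epsilon)s(t)\sqrt{2|\log h|}\big\}\ge h^{1-\epsilon}.$$
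All these events fail with conditional probability at most $\exp(-ch^{-\epsilon})$, which proves the first limit.

The second limit follows from (13), since the supremum of an additive function over a box is the sum of the suprema of its terms. $\square$

### 4.4 Proof of Theorem 3

For $r\asymp\delta^k$, put
$$b=(r/L)^{1/k},\qquad\psi_t(x_l)=r\psi\Big(\frac{x_l-t}b\Big),\qquad D^0(t,r)=\frac{c_kr^{2+1/k}}{L^{1/k}V_l(t)}.$$
Uniformly in $t\in I_l$, we have $\psi_t\in\mathcal F$, $\|\psi_t\|^2\sim D^0(t,r)$ and $\eta_l[\psi_t](t)\sim r$. By (8), $D_l\le(1+o(1))D^0$.

Moreover, for any sequence $t_n\in I_l$,
$$\omega_l(t_n,A\delta)\to0\ \text{ for all }A\quad\Longrightarrow\quad D_l(t_n,r)\sim D^0(t_n,r).\tag{15}$$
Indeed, for large $n$ no chain of links in Lemma 4 leaves axis $l$. So $\gamma$ depends only on $x_l$ and is supported within $O(\delta)$ of $t_n$. The definition of $c_k$ and (F.3) then give $\|\gamma\|^2\ge(1-C\epsilon)D^0(t_n,r)$.

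Put $r(t)=\mathcal C(V_l(t))\delta^k$, so that
$$e^{-nD^0(t,r(t))/2}=n^{-1/(2k+1)}.\tag{16}$$
Part (a) follows from (3), (15) and (16), because $V_l$ is close to its maximum at a positive proportion of the grid.

*Sufficiency in (b).* Choose $A_n\to\infty$ so slowly that $A_n^2\int_{I_l}\omega_l(t,A_n\delta)\,dt\to0$. The sets
$$E_n=\{t\in I_l:\ \omega_l(t,A_n\delta)>A_n^{-2}\}$$
have measure tending to zero. If $t\notin E_n$, its nearest grid point $t'$ satisfies $\omega_l(t',A\delta)\le1/(AA_n)$ for fixed $A$ and large $n$. Thus (15) holds uniformly at these points.

Use $\tilde\eta_l(t';r(t'))$ on the grid; by (8), $V_l$ may be replaced here by the estimate provided by (14). Lemma 3(a) and (16) bound the errors at the points just described by $(1+o_P(1))r(t')$. The same lemma, with a large $\epsilon$, bounds all grid errors by $O_P(\delta^k)$. Now apply (12).

*Necessity in (b).* Suppose the integral does not tend to zero. The function $\omega_l$ is bounded, $s\,\omega_l(t,s)$ increases with $s$, and $\delta_{n+1}/\delta_n\to1$. So, along a subsequence, $\omega_l(t_0,\delta)>c$ on a set of points $t_0\in I_l$ of measure at least $c$.

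Fix such a $t_0$, with witnesses $j$ and $y$, and take $r=r(t_0)$. Let $\chi\ge0$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. Put
$$\zeta(x_j)=\delta^k\chi((x_j-y)/\delta).$$
Let $\nu$ be the image of the measure $\delta^{-k-1}\zeta v^{-1}P$ under $\mathbf x\mapsto(x_l-t_0)/b$. It has total mass at most $C$, and mass at least $c$ on a fixed bounded interval.

For a large constant $A$, the function $u(s)=\int\chi((s'-s)/A)\,\nu(ds')$ satisfies $u(0)\ge c$ and $[u]_k\le CA^{-k}\le u(0)$. Thus $u/u(0)$ lies in the convex set over which $\psi$ has least norm. It follows that
$$c_ku(0)\le\int\psi u=\int G(s)\chi(s/A)\,ds,\qquad\text{where }G(s)=\int\psi(s'-s)\,\nu(ds').$$
Since $|G|\le C$, we have $G\ge c$ on a subset of $[-2A,2A]$ of measure at least $c$.

For $s$ in this subset and $t=t_0+bs$,
$$\langle\psi_t,\zeta\rangle=r\delta^{k+1}G(s)\ge c\delta^{2k+1},\qquad\|\zeta\|^2\le C\delta^{2k+1}.$$
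For a small constant $a>0$, the function $\psi_t-a\zeta$ belongs to $\mathcal F$. With (8), it shows that
$$D_l(t,r(t))\le(1-c)D^0(t,r(t)).$$

Apply this to $c/\delta$ points $t_0$ that are $C\delta$-separated. The last inequality then holds on a subset of $I_l$ of measure at least $c$. After any $E_n$ is removed, this subset still contains $cn^{1/(2k+1)}$ points that are $n^{-1/(2k+1)}$-separated. By (8) and (16), Lemma 3(b) applies to them with radii $(1+c')r(t)$, for some $c'>0$. Inequality (9) excludes the bound in (b). $\square$

*Proof of (6).* For centered $g_1,g_2$, we have $|Eg_1(X_1)g_2(X_2)|\le\pi\|g_1\|\|g_2\|$. This gives (F.2) and $\|g_1+g_2\|^2\ge(1-\pi^2)\|g_1\|^2$. By Lemma 1(c), $D_1\ge(1-\pi^2-o(1))D^0$ on $I_1$.

The $s$-neighborhood of the block endpoints has length $O(s^{1-\beta})$. So all but $n^{\beta/(2k+1)+o(1)}$ grid points are farther than $\delta\log n$ from every endpoint. At these points (15) gives $D_1\sim D^0$.

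There are $n^{\beta/(2k+1)+o(1)}$ grid points within $(\delta/\log n)^{1-\beta}$ of $1/2$. Near them the blocks have length $o(\delta)$, and the function $\psi_t(x_1)-\pi\psi_t(x_2)$ gives $D_1\sim(1-\pi^2)D^0$.

With $x=nD^0/2$, the sum in (3) is therefore
$$n^{o(1)}\big(n^{1/(2k+1)}e^{-x}+n^{\beta/(2k+1)}e^{-(1-\pi^2)x}\big),$$
which yields (6). $\square$

### 4.5 Proof of Theorem 4

*Part (a).* Define $D_1$ using $\mathcal F^*$. The upper bound in (7) follows from a bump in $x_1$ multiplied by a fixed compactly supported function of $\mathbf z$.

Let $r\to0$, and let $g\in\mathcal F^*$ satisfy $\|g\|^2\le Cr^{2+1/k}$. By (5), $I'\times\{\mathbf z\}\subset S$ for almost every $\mathbf z$ with $q_{-1}(\mathbf z)>0$. By Lemma 2, $g$ is uniformly $o(1)$ on these segments. For a small fixed $\rho$, put
$$F_\rho(t,\mathbf z)=\inf_{|s-t|\le\rho}(f/v)(s,\mathbf z).$$
Lemma 1(c), applied on each segment, gives for all $t\in I_1$
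$$\|g\|^2\ge(1-o(1))\,c_kL^{-1/k}\int_{\{q_{-1}>0\}}|g(t,\mathbf z)|^{2+1/k}F_\rho(t,\mathbf z)\,d\mathbf z.$$
The exponent conjugate to $2+1/k$ is $1+\theta$. By Hölder's inequality, for every measurable set $Z$,
$$\Big(\int_Z|g(t,\cdot)|q_{-1}\Big)^{2+1/k}\le(1+o(1))\frac{L^{1/k}\|g\|^2}{c_k}\Big(\int_Zq_{-1}^{1+\theta}F_\rho(t,\cdot)^{-\theta}\Big)^{1/\theta}.\tag{17}$$

First take $Z=\{\mathbf z:\inf_{s\in I'}f(s,\mathbf z)<\tau\}$. By (5) and (17), the contribution of $I_1\times Z$ to $\mu[g]/r$ is arbitrarily small when $\tau$ is small. The complement contributes at most $C_\tau\|g\|/r=o(1)$. Hence $\mu[g]=o(r)$.

Next take $Z$ to be the whole cube. As $\rho\to0$, the last factor of (17) tends to $V^*(t)$ uniformly on $I_1$, by continuity in $s$ and dominated convergence. Therefore, uniformly on $I_1$,
$$D_1(t,r)\ge(1-o(1))\frac{c_kr^{2+1/k}}{L^{1/k}V^*(t)}.$$
This gives (7) and $r_{1,n}\le(1+o(1))\,\mathcal C(\sup_{I_1}V^*)\delta^k$. The proof of the first bound in (13) uses only (7), Lemma 2, the convexity and symmetry of the class, and the smoothness of $\eta_1$. It therefore proves (a).

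*Part (b).* Fix $t_0\in I_1$ and $0<V<V^*(t_0)$. Let $a_0(\mathbf z)$ be the function $(q_{-1}v/f)^\theta$ at $t_0$, truncated above and restricted to a compact subset of the open cube; set it to zero where $q_{-1}=0$. Since $1+1/k=1/\theta$,
$$\int a_0^{2+1/k}(f/v)(t_0,\cdot)\le\int a_0q_{-1}.$$
The right side increases to $V^*(t_0)^\theta$ as the truncations are removed. Mollifying and normalizing, we obtain a nonnegative $a\in C_c^\infty((0,1)^{d-1})$ with
$$\int aq_{-1}=1,\qquad\int a^{2+1/k}(f/v)(t_0,\cdot)<1/V.$$

Let $\psi_0\in C_c^\infty$ nearly attain $c_k$, put $r=\mathcal C(V)\delta^k$, and define
$$\gamma_t(\mathbf x)=r\,a(\mathbf z)\,\psi_0\Big(\frac{x_1-t}{b(\mathbf z)}\Big),\qquad b(\mathbf z)=\Big(\frac{r(a(\mathbf z)+\tau)}L\Big)^{1/k}.$$
For small $\tau>0$ and $t$ in a small neighborhood of $t_0$,
$$n\|\gamma_t\|^2\le(1-c)\frac{2\log n}{2k+1}.$$

The Hölder constant of $\partial_1^p\gamma_t$ in $x_1$ is at most $L\max\{a/(a+\tau)\}<L$. Its gradient in $\mathbf z$ is $O(\delta^{k-p})$, and so are the gradients of all other partial derivatives of order $p$.

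Choose $\lfloor n^{1/(2k+1)}/\log n\rfloor$ equally spaced points $t\in I_1$ in the neighborhood. The slabs supporting the $\gamma_t$ have width $O(\delta)$, gaps much larger than $\delta$, and total width $o(1)$. Hence all signed sums of the $\gamma_t$ belong to $\mathcal F^*$, and their integrals against $q$ are $o(r)$.

Apply Lemma 5 with $s_t^2=(2-c)\log n/(2k+1)$. With probability tending to one, the twins satisfy $\eta_1[m-m'](t)\ge(2-o(1))r$ at some $t$. Inequality (9) proves (b), since $t_0$ and $V<V^*(t_0)$ were arbitrary. $\square$

## 5 Appendix

The following standard results were used above.

**Fact 1.** On a cube in $\mathbb R^j$, with $j/2<s<k$, bounded subsets of the Hölder space of order $k$ are bounded in $H^s$, and $H^s$ embeds compactly in the continuous functions. Further (Ehrling's lemma), let $T$ be a compact operator and $T'$ a bounded injective operator defined on the target space of $T$. Then for every $\tau>0$,
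$$\|Tx\|\le\tau\|x\|+C_\tau\|T'Tx\|.$$
We use this for $\mathcal H\to C(S)\to L_2(P)$.

**Fact 2.** (Operator Bernstein inequality; Minsker, 2017; Tropp, 2015, Chapter 7.) Let $\Phi_i$ be i.i.d. in a separable Hilbert space, with $|\Phi_i|^2\le R$, $R\ge1$, and $\|E\Phi_1\otimes\Phi_1\|\le1$. For $0<\epsilon\le1$,
$$\mathbb P\Big\{\Big\|\frac1n\sum_{i\le n}\Phi_i\otimes\Phi_i-E\Phi_1\otimes\Phi_1\Big\|>\epsilon\Big\}\le CR\,e^{-cn\epsilon^2/R},$$
with absolute constants.

**Fact 3.** Let $U_i$ be independent and centered, with $Ee^{|U_i|/B}\le B$ and variances bounded below. Put $W=\sum a_iU_i$, $s^2=\operatorname{Var}W$ and $a=\max|a_i|$. By Taylor expansion,
$$\log Ee^{\lambda W}=(1+O(|\lambda|a))\,\lambda^2s^2/2\qquad\text{as }|\lambda|a\to0.$$
By the Gärtner–Ellis theorem, $\log\mathbb P(W>xs)\sim-x^2/2$ whenever $x\to\infty$ and $xa/s\to0$.

**Fact 4.** (Bernstein's inequality.) A sum of independent centered variables, bounded by $a$ and with total variance $s^2$, exceeds $x>0$ with probability at most $\exp\{-x^2/(2s^2+2ax/3)\}$.
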